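\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\numberwithin{equation}{section}

\begin{document}

\title[Square correlations on $\ell_p^n$-balls]{Square correlations on $\ell_p^n$-balls\\ via the divergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alonso-Guti\'errez and Bernu\'es found the orthonormal pairs of directions that maximize and minimize the covariance of squared marginals of $B_p^n$, $1\le p<\infty$. We give a short proof of their theorem, using only the symmetries of the ball and one application of the divergence theorem. We also recover, without the Gamma function, that the square negative correlation property holds in every orthonormal basis if $p\ge2$, and fails in some basis if $p<2$ and $n$ is large in terms of $p$. Finally, we correct their companion result on the projection of $B_p^n$ orthogonal to the diagonal: for fixed $p$ and large $n$, this body has the property in every orthonormal basis if and only if $p\ge 2$.
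\end{abstract}

\maketitle

\section{Introduction and notation}

Given a random vector $X$ in $\R^n$, $n\geq2$, with finite fourth moments, put
$$
f(u,v)=\E\langle X,u\rangle^2\langle X,v\rangle^2-\E\langle X,u\rangle^2\,\E\langle X,v\rangle^2 .
$$
One says that $X$ has the square negative correlation property (SNCP) in an orthonormal basis $\{\eta_i\}$ when $f(\eta_i,\eta_j)\le0$ whenever $i\ne j$. We write $|\cdot|$ for the Euclidean norm, $\{e_i\}$ for the canonical basis and $B_p^n=\{x:\sum_i|x_i|^p\le1\}$. Throughout, $1\le p<\infty$.

Anttila, Ball and Perissinaki \cite{ABP} established the SNCP of the uniform distribution on $B_p^n$ in the canonical basis, as a step towards a central limit theorem. Wojtaszczyk \cite{W} did the same for generalized Orlicz balls. Alonso-Guti\'errez and Bastero \cite{AB1} showed that hyperplane projections of the cube have the SNCP in all orthonormal bases. They also showed that, for a centered log-concave vector, this stronger property gives the bound of the variance conjecture for all its invertible linear images.

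The case of $B_p^n$ with an arbitrary basis was settled by Alonso-Guti\'errez and Bernu\'es \cite{AB}. In Section 3 we give a new proof of their main theorem.

\begin{thm}\label{thm:ball}
Let $n\ge2$, let $X$ be uniform on $B_p^n$, and set $\xi_1=\frac{e_1+e_2}{\sqrt2}$, $\xi_2=\frac{e_1-e_2}{\sqrt2}$. Every orthonormal pair $\eta_1,\eta_2\in\R^n$ satisfies
\begin{align*}
f(\xi_1,\xi_2)\le f(\eta_1,\eta_2)\le f(e_1,e_2)&\qquad\text{if } p\ge2,\\
f(e_1,e_2)\le f(\eta_1,\eta_2)\le f(\xi_1,\xi_2)&\qquad\text{if } 1\le p\le2.
\end{align*}
\end{thm}

We also obtain its corollary, with an explicit threshold for the dimension. Let
$$
\kappa_p=\int_{B_p^2}x_1^4\,dx\Big/\int_{B_p^2}x_1^2x_2^2\,dx .
$$
We shall see that $\kappa_p>3$ when $p<2$.

\begin{cor}\label{cor:ball}
Let $n\ge2$ and let $X$ be uniform on $B_p^n$. Then $f(e_1,e_2)<0$, and:
\begin{itemize}
\item for $p\ge2$, the SNCP holds in every orthonormal basis;
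\item for $1\le p<2$ and $n>2(\kappa_p-1)/(\kappa_p-3)$, the SNCP fails in the basis $\xi_1,\xi_2,e_3,\dots,e_n$.
\end{itemize}
\end{cor}

We keep the outline of \cite{AB}: on orthonormal pairs, $f(u,v)$ is an affine function of $\sum_iu_i^2v_i^2$, so one needs the range of this sum and the sign of the slope. In \cite{AB} the affine formula comes from a representation of $B_p^n$, as a projection of $B_p^{n+1}$, by independent random variables. The range is found with Lagrange multipliers. The sign comes from computing moments and proving that $\Gamma(5x)\Gamma(x)/\Gamma(3x)^2$ is monotone, through an integral formula for $\Gamma'/\Gamma$. Here the formula follows from symmetry alone, and the range from the Cauchy--Schwarz inequality. The slope is a positive multiple of the flux of a polynomial vector field through $\partial B_p^n$, and the flux density has constant sign. No moment of $X$ has to be evaluated.

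The slope in question is $\E X_1^4-3\E X_1^2X_2^2$. Its sign can also be extracted from the much more general moment comparisons of Eskenazis, Nayar and Tkocz \cite{ENT1,ENT2}. The closest argument to ours that we know is due to Fafe \cite[Lemma 3.2]{Fa}. For $1<p<2$ he applies the divergence theorem on $B_p^2$, with the rotation field multiplied by a hinge function, as one step towards a convex order comparison of squared marginals. We multiply the rotation field by a quartic polynomial, which handles all $p$ and $n$ at once. The ratio $\kappa_p$ was computed by Meckes \cite{Me}. None of these results is used below.

Section 4, which is not needed for the results above, concerns the second theorem of \cite{AB}. Let $\theta_0=\frac1{\sqrt n}(1,\dots,1)$, let $P$ be the orthogonal projection onto $H=\theta_0^\perp$, and for $n\ge4$ put
$$
\overline\xi_1=\frac{e_1-e_2}{\sqrt2},\qquad \overline\xi_2=\frac{e_3-e_4}{\sqrt2},\qquad \zeta=\frac{P(e_1+e_2)}{|P(e_1+e_2)|}.
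$$

\begin{thm}\label{thm:diag}
For each $p$ there is $n_1(p)\ge4$ with the following property. If $n\ge n_1(p)$ and $X$ is uniform on $PB_p^n$, then every orthonormal pair $\eta_1,\eta_2\in H$ satisfies
\begin{align*}
f(\overline\xi_1,\zeta)\le f(\eta_1,\eta_2)\le f(\overline\xi_1,\overline\xi_2)&\qquad\text{if } p\ge2,\\
f(\overline\xi_1,\overline\xi_2)\le f(\eta_1,\eta_2)\le f(\overline\xi_1,\zeta)&\qquad\text{if } 1\le p\le2.
\end{align*}
Moreover, for these $n$, the SNCP holds in every orthonormal basis of $H$ if and only if $p\ge2$.
\end{thm}

This differs from Theorem 1.2 and Corollary 1.2 of \cite{AB} (we always refer to the arXiv version). There, another pair takes the place of $(\overline\xi_1,\zeta)$, and the SNCP is asserted for $p<2$ as well. The first of those statements is false for $p\ne2$ and the second for $p<2$, as we explain in the final remark.

\section{Preliminary results}

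For $u,v\in\R^n$ write $s(u,v)=\sum_{i=1}^nu_i^2v_i^2$. The first lemma is the expansion that \cite[Proposition 3.1]{AB} carries out for independent variables. Independence plays no role in it.

\begin{lemma}\label{lem:affine}
Suppose that $X$ has finite fourth moments and that its law is invariant under permutations and sign changes of the coordinates. Put $m=\E X_1^2$, $a=\E X_1^4$ and $b=\E X_1^2X_2^2$. If $u,v$ are orthonormal, then
\begin{equation}\label{eq:affine}
f(u,v)=b-m^2+(a-3b)\,s(u,v).
\end{equation}
\end{lemma}

\begin{proof}
A monomial containing an odd power of some $X_i$ has mean zero. Hence $\E\langle X,u\rangle^2=\E\langle X,v\rangle^2=m$ and, with $s=s(u,v)$,
$$
\E\langle X,u\rangle^2\langle X,v\rangle^2
=as+b\sum_{i\ne j}\big(u_i^2v_j^2+2u_iv_iu_jv_j\big)=as+b(1-s)-2bs.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:range}
If $u,v$ are orthonormal, then $0\le s(u,v)\le\frac12$.
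\end{lemma}

\begin{proof}
The numbers $u_iv_i$ have sum $0$, and $\sum_i|u_iv_i|\le1$ by Cauchy--Schwarz. So the positive ones add up to at most $\frac12$, and the negative ones to at least $-\frac12$. Thus $|u_iv_i|\le\frac12$ for all $i$, and $s(u,v)\le\frac12\sum_i|u_iv_i|\le\frac12$.
\end{proof}

\section{The SNCP on $B_p^n$}

In this section $X$ is uniform on $B_p^n$, and $m,a,b$ are as in Lemma \ref{lem:affine}.

\begin{proposition}\label{prop:sign}
The number $a-3b$ has the same sign as $2-p$.
\end{proposition}

\begin{proof}
The vector field
$$
V(x)=x_1x_2(x_1^2-x_2^2)\,(-x_2,x_1,0,\dots,0)
$$
has $\dive V=x_1^4-6x_1^2x_2^2+x_2^4$. Let $\nu$ be the outer unit normal and $\sigma$ the surface measure of $\partial B_p^n$. By the divergence theorem,
$$
2(a-3b)\Vol(B_p^n)=\int_{B_p^n}\dive V\,dx=\int_{\partial B_p^n}\langle V,\nu\rangle\,d\sigma .
$$
Almost every boundary point has nonzero coordinates and $|x_1|\ne|x_2|$. At such a point $\nu$ is a positive multiple of $(|x_i|^{p-2}x_i)_{i\le n}$, so $\langle V,\nu\rangle$ is a positive multiple of
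$$
x_1^2x_2^2\,(x_1^2-x_2^2)\,\big(|x_2|^{p-2}-|x_1|^{p-2}\big),
$$
which has the sign of $2-p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
By Lemma \ref{lem:range}, $s(e_1,e_2)=0\le s(\eta_1,\eta_2)\le\frac12=s(\xi_1,\xi_2)$. By \eqref{eq:affine} and Proposition \ref{prop:sign}, $f$ is a nonincreasing function of $s$ if $p\ge2$, and a nondecreasing one if $p\le2$.
\end{proof}

For the corollary we need three facts. The first is the inequality of \cite{ABP}, for which we include the standard conditioning argument.

\begin{lemma}\label{lem:three}
We have {\rm(i)} $b<m^2$, {\rm(ii)} $a=\kappa_pb$, and {\rm(iii)} $m^2\le b+\frac{a-b}n$.
\end{lemma}

\begin{proof}
(i) Given $X_1$, the vector $(X_2,\dots,X_n)$ is uniform on $(1-|X_1|^p)^{1/p}B_p^{n-1}$. So $\E(X_2^2\mid X_1)=h(X_1^2)$ with $h$ strictly decreasing. If $T,T'$ are independent copies of $X_1^2$, then $2(b-m^2)=\E(T-T')(h(T)-h(T'))<0$.

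(ii) Given $X_3,\dots,X_n$, the pair $(X_1,X_2)$ is uniform on a dilate of $B_p^2$. A dilation multiplies the means of $x_1^4$ and $x_1^2x_2^2$ by the same factor.

(iii) We have $(nm)^2=(\E|X|^2)^2\le\E|X|^4=na+n(n-1)b$.
\end{proof}

Note that $\kappa_p-3$ has the sign of $2-p$, by (ii) and Proposition \ref{prop:sign}.

\begin{proof}[Proof of Corollary \ref{cor:ball}]
By (i), $f(e_1,e_2)=b-m^2<0$. Together with Theorem \ref{thm:ball}, this settles the case $p\ge2$. For $p<2$, by \eqref{eq:affine}, (iii) and (ii),
$$
f(\xi_1,\xi_2)\ge\frac{a-3b}2-\frac{a-b}n=b\Big(\frac{\kappa_p-3}2-\frac{\kappa_p-1}n\Big),
$$
which is positive for $n>2(\kappa_p-1)/(\kappa_p-3)$.
\end{proof}

\begin{rmk}
The same proof gives Theorem \ref{thm:ball} for Orlicz balls $\{x:\sum_i\Phi(|x_i|)\le1\}$, where $\Phi$ is a differentiable, convex, strictly increasing function on $[0,\infty)$ with $\Phi(0)=0$. One replaces $t^{p-2}$ by $\Phi'(t)/t$. The first chain of inequalities holds if this function is nondecreasing, and the second if it is nonincreasing.
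\end{rmk}

\section{The SNCP on a projection of $B_p^n$}

Now let $n\ge4$ and let $X$ be uniform on $K=PB_p^n$. We begin with the counterparts of the two lemmas of Section 2. The first recovers \cite[Proposition 4.1]{AB}.

\begin{lemma}\label{lem:affineH}
There are numbers $m,b>0$ and $c\in\R$, depending on $n$ and $p$, such that for all $u,v\in H$ we have $\E\langle X,u\rangle^2=m|u|^2$ and
\begin{equation}\label{eq:quartic}
\E\langle X,u\rangle^2\langle X,v\rangle^2=b\big(|u|^2|v|^2+2\langle u,v\rangle^2\big)+c\,s(u,v).
\end{equation}
In particular, $f(u,v)=b-m^2+c\,s(u,v)$ for orthonormal $u,v\in H$.
\end{lemma}

\begin{proof}
The law of $X$ is invariant under permutations of the coordinates. So $\E\langle X,u\rangle^k$ is a symmetric form of degree $k$ in $u\in\R^n$, and hence a polynomial in the power sums of $u$. The first power sum vanishes on $H$. Therefore, on $H$,
$$
\E\langle X,u\rangle^2=m|u|^2,\qquad \E\langle X,u\rangle^4=3b|u|^4+c\sum_iu_i^4
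$$
for some $m>0$ and $b,c\in\R$. Replacing $u$ by $u+tv$ and comparing the coefficients of $t^2$ gives \eqref{eq:quartic}. Taking $(u,v)=(\overline\xi_1,\overline\xi_2)$ shows that $b>0$.
\end{proof}

\begin{lemma}\label{lem:rangeH}
If $u,v\in H$ are orthonormal, then
$$
s(\overline\xi_1,\overline\xi_2)=0\le s(u,v)\le\frac12-\frac1n=s(\overline\xi_1,\zeta).
$$
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix with entries $w_i=u_iv_i$, and let $A=PDP$. Then $\langle Au,v\rangle=\langle Av,u\rangle=s$, where $s=s(u,v)$. These are two entries of the symmetric operator $A$ in an orthonormal basis that begins with $u,v$. Since $P_{ij}=\delta_{ij}-\frac1n$ and $\sum_iw_i=0$, we get
$$
2s^2\le\tr A^2=\sum_{i,j}w_iw_jP_{ij}^2=\Big(1-\frac2n\Big)s .
$$
Finally, $\zeta\perp\overline\xi_1$, and the first two coordinates of $\zeta$ both have square $\frac12-\frac1n$.
\end{proof}

Let $G=(g_1,\dots,g_n)$ have independent coordinates with density proportional to $e^{-|t|^p}$. Put
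$$
Y_i=\sgn(g_i)|g_i|^{p-1},\qquad \psi=|Y_1+\dots+Y_n|,\qquad U_j=\langle G,\overline\xi_j\rangle^2\quad(j=1,2),
$$
and let $\E_\psi$ denote expectation for the probability with density $\psi/\E\psi$. The next lemma is a form of the representation used in \cite{BN,AB2,AB}. We prove it directly.

\begin{lemma}\label{lem:rep}
Under $\E_\psi$, the vector $PG$ has the law of $RX$, where $R>0$ is nonconstant, has finite moments and is independent of $X$.
\end{lemma}

\begin{proof}
The norm on $H$ with unit ball $K$ is $N(y)=\min_t\|y+t\theta_0\|_p$. For $y\in H$, the function $t\mapsto\exp(-\|y+t\theta_0\|_p^p)$ rises from $0$ to $e^{-N(y)^p}$ and then falls to $0$. So the integral of the absolute value of its derivative is $2e^{-N(y)^p}$. For almost every $t$, this absolute value equals
$$
\frac p{\sqrt n}\Big|\sum_i\sgn(x_i)|x_i|^{p-1}\Big|\,e^{-\|x\|_p^p},\qquad x=y+t\theta_0 .
$$
Hence, under $\E_\psi$, the density of $PG$ is proportional to
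$$
e^{-N(y)^p}=\int_0^\infty pr^{p-1}e^{-r^p}\chi_{rK}(y)\,dr .
$$
This is the claim, with $R$ having density proportional to $r^{n+p-2}e^{-r^p}$.
\end{proof}

\begin{proposition}\label{prop:limit}
For fixed $p$, we have $c/b\to\kappa_p-3$ as $n\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:quartic} and Lemma \ref{lem:rep}, $3+\frac c{2b}=\E(U_1^2\psi)/\E(U_1U_2\psi)$. The sum $Z=Y_5+\dots+Y_n$ is independent of $g_1,\dots,g_4$, and $\big|\psi-|Z|\big|\le|Y_1+\dots+Y_4|$. So for $h=U_1^2$ and for $h=U_1U_2$,
$$
\E(h\psi)=\E h\,\E|Z|+O(1)\qquad(n\to\infty).
$$
By the central limit theorem $\E|Z|\to\infty$. Therefore
$$
3+\frac c{2b}\longrightarrow\frac{\E U_1^2}{\E U_1U_2}=\frac12\Big(\frac{\E g_1^4}{\E g_1^2g_2^2}+3\Big)=\frac{\kappa_p+3}2 .
$$
The last equality holds because the law of $(g_1,g_2)$ is a mixture of uniform laws on dilates of $B_p^2$.
\end{proof}

The following proof uses the known fact that $Y_1$ is a Gaussian mixture when $p\ge2$; compare \cite{BN,ENT1}.

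\begin{lemma}\label{lem:negative}
If $p\ge2$ and $n\ge4$, then $b<m^2$.
\end{lemma}

\begin{proof}
Let $q=p/(p-1)\le2$. The density of $Y_1$ is proportional to $F(y^2)$, where $F(x)=x^{q/2-1}e^{-x^{q/2}}$ is a product of two completely monotone functions. By Bernstein's theorem \cite[XIII.4]{Fe}, a completely monotone function on $(0,\infty)$ is the Laplace transform of a positive measure. So $Y_1$ is a mixture of centered Gaussians, and its characteristic function $\varphi$ is nonnegative.

Put $W_j=U_j-\E U_j$ and $\alpha(t)=\E W_1e^{it(Y_1+Y_2)}$. The function $\alpha$ is real, by the symmetry $G\mapsto-G$. Using $|x|=\frac2\pi\int_0^\infty\frac{1-\cos tx}{t^2}\,dt$, Fubini's theorem, independence and $\E W_1W_2=0$, we get
$$
\E(W_1W_2\psi)=-\frac2\pi\int_0^\infty\frac{\alpha(t)^2\varphi(t)^{n-4}}{t^2}\,dt\le0 .
$$
Since $\E_\psi W_1=\E_\psi W_2$, it follows that
$$
\E_\psi U_1U_2-\E_\psi U_1\,\E_\psi U_2=\E_\psi W_1W_2-(\E_\psi W_1)^2\le0 .
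$$
By Lemma \ref{lem:rep} this says $b\,\E R^4\le m^2(\E R^2)^2$, and $(\E R^2)^2<\E R^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diag}]
If $p=2$, then $f$ is constant on orthonormal pairs in $H$, by rotational invariance. If $p\ne2$, then $c$ has the sign of $2-p$ for large $n$, by Proposition \ref{prop:limit}. Lemmas \ref{lem:affineH} and \ref{lem:rangeH} now give both chains of inequalities. For $p\ge2$ the largest value of $f$ is $b-m^2$, which is negative by Lemma \ref{lem:negative}.

Let $p<2$. Any orthonormal basis of $H$ has the property that the squares of the $k$-th coordinates of its vectors add up to $|Pe_k|^2=1-\frac1n$. Summing \eqref{eq:quartic} over all $u$ and $v$ in such a basis gives
$$
(n-1)^2m^2\le\E|X|^4=(n^2-1)\,b+\frac{(n-1)^2}n\,c .
$$
Hence, for orthonormal $u,v\in H$,
\begin{equation}\label{eq:positive}
\frac{f(u,v)}b\ge\frac cb\Big(s(u,v)-\frac1n\Big)-\frac2{n-1}.
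\end{equation}
For $(u,v)=(\overline\xi_1,\zeta)$ the right side tends to $(\kappa_p-3)/2>0$. So, for large $n$, the SNCP fails in every orthonormal basis of $H$ containing this pair.
\end{proof}

\begin{rmk}
In \cite[Theorem 1.2]{AB} the role of $(\overline\xi_1,\zeta)$ is given to the pair $\frac12(e_1-e_2+e_3-e_4)$, $\frac12(e_1-e_2-e_3+e_4)$, for which $s=\frac14$. That choice rests on the bound $s\le\frac14$ of \cite[Lemma 4.3]{AB}, which the pair $(\overline\xi_1,\zeta)$ violates for $n\ge5$. For $p\ne2$ and large $n$ we have $c\ne0$, so the pair with $s=\frac14$ is not extremal. For $p<2$ and large $n$, \eqref{eq:positive} shows that $f$ is positive at that pair too, contrary to \cite[Lemma 4.10 and Corollary 1.2]{AB}. The discrepancy arises in \cite[Lemmas 4.6 and 4.9]{AB}, where $g_1g_2^2$ appears in place of $g_1^2g_2^2$. Theorem 1.1 and Corollary 1.1 of \cite{AB} are not affected.
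\end{rmk}

\begin{thebibliography}{ENT2}

\bibitem[AB1]{AB1} D. Alonso-Guti\'errez and J. Bastero, \emph{The variance conjecture on some polytopes}, arXiv:1209.4270.

\bibitem[AB2]{AB2} D. Alonso-Guti\'errez and J. Bastero, \emph{The variance conjecture on hyperplane projections of $\ell_p^n$ balls}, arXiv:1610.04023.

\bibitem[AB]{AB} D. Alonso-Guti\'errez and J. Bernu\'es, \emph{The square negative correlation property on $\ell_p^n$-balls}, Israel J. Math. 230 (2019), 895--917; arXiv:1803.06847.

\bibitem[ABP]{ABP} M. Anttila, K. Ball and I. Perissinaki, \emph{The central limit problem for convex bodies}, Trans. Amer. Math. Soc. 355 (2003), 4723--4735.

\bibitem[BN]{BN} F. Barthe and A. Naor, \emph{Hyperplane projections of the unit ball of $\ell_p^n$}, Discrete Comput. Geom. 27 (2002), 215--226.

\bibitem[ENT1]{ENT1} A. Eskenazis, P. Nayar and T. Tkocz, \emph{Gaussian mixtures: entropy and geometric inequalities}, Ann. Probab. 46 (2018), 2908--2945.

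\bibitem[ENT2]{ENT2} A. Eskenazis, P. Nayar and T. Tkocz, \emph{Sharp comparison of moments and the log-concave moment problem}, Adv. Math. 334 (2018), 389--416.

\bibitem[Fa]{Fa} S. Fafe, \emph{Convex order under majorization for projections of $\ell_p^n$-balls}, arXiv:2605.11451.

\bibitem[Fe]{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem[Me]{Me} M. W. Meckes, \emph{Volumes of symmetric random polytopes}, arXiv:math/0305410.

\bibitem[W]{W} J. O. Wojtaszczyk, \emph{The square negative correlation property for generalized Orlicz balls}, arXiv:0803.0433.

\end{thebibliography}

\end{document}
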